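# Attitude Consensus of Spacecraft Formations beyond the Delay Margin of an MRP-Based Control Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what a spacecraft formation physically does when communication delays destabilize a feedback-linearizing consensus law written in Modified Rodrigues Parameters (MRPs). The law is that of Nair and Subbarao, with exact linearization and no shadow-set switching. For every strongly connected topology, every positive damping gain and almost every choice of constant delays, however long, almost every initial history leads to a common attitude with vanishing rates and torques. Beyond the margin, the common attitude is the reference attitude of the MRP chart. The result survives sufficiently small delay jitter of arbitrary speed. Near a nondegenerate point of the stability boundary, jitter opens a window of nominal delays in which the torques can be unbounded. Both edges of this window are found to first order in the jitter amplitude.

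## Introduction

A common route to attitude consensus is to describe each spacecraft by MRPs, cancel the nonlinear dynamics by feedback [1], and apply a double-integrator protocol [2]. Nair and Subbarao [3] take this route when a spacecraft knows its own state at once and receives its neighbours' states with unequal, time-varying delays. The closed loop is then a linear delay equation.

The stability of such equations is well studied. Münz, Papachristodoulou and Allgöwer [4] give frequency domain conditions for unequal constant delays. Cepeda-Gomez and Olgac [5] find the exact stability regions of this protocol when the delays are constant and shared by all links. Barkai and Morărescu [6] describe how transmission delays alter the trajectory on which linear agents agree. These works measure agreement in the linear coordinates. On the attitude side, Abdessameud, Tayebi and Polushin [7] handle constant delays on directed graphs with a different controller based on auxiliary systems. Samiei and Butcher [8] study delay together with shadow-set switching.

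This paper considers the delays for which the linear equation is unstable. All MRP vectors of large norm describe nearly the same attitude [9], so diverging MRPs need not mean diverging spacecraft. On the other hand, a growing oscillation that keeps passing near the origin of MRP space is an ever faster tumble. To our knowledge, it has not been asked which of these occurs.

We show that for almost all constant delays and initial histories the spacecraft still synchronize (Theorems 1 and 3). On a directed ring, at most one value of the total delay is exceptional (Theorem 4). For this law, the consensus guarantee thus extends from the linear stability region to a set of delays of full measure. Under small jitter, a nondegenerate point of the stability boundary widens into a window, which we compute (Theorem 2). The formation of [3] is treated at the end. No stability result of [3] is used.

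## Problem Formulation

### Modified Rodrigues Parameters

A spacecraft with MRP vector $\sigma$, angular velocity $\omega$, positive definite inertia $J$ and torque $u$ obeys
$$\dot\sigma=P(\sigma)\omega,\qquad J\dot\omega+\omega\times J\omega=u,\tag{1}$$
where $P(\sigma)=\frac14\big((1-|\sigma|^2)I+2[\tilde\sigma]+2\sigma\sigma^T\big)$ and $[\tilde\sigma]$ is the cross-product matrix. The matrix $4P(\sigma)/(1+|\sigma|^2)$ is orthogonal. The attitude $R(\sigma)$ is the rotation about $\sigma$ through the angle $4\arctan|\sigma|$ [9].

### Feedback Linearization and Control Law

Consider $N$ spacecraft and a row-stochastic matrix $\mathcal A=[a_{ik}]$ with zero diagonal. A pair $e=(i,k)$ with $a_{ik}>0$ is a *link*, on which $i$ hears $k$ with delay $\tau_e(t)$. The torques of [3] are chosen so that
$$\ddot\sigma_i+\gamma\dot\sigma_i+\sigma_i=\sum_k a_{ik}\,(\sigma_k+\gamma\dot\sigma_k)\big(t-\tau_{ik}(t)\big),\qquad\gamma>0.\tag{2}$$
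Solutions exist for all $t\ge0$, so the principal angles stay below $2\pi$, as assumed in [3]. The three MRP components obey the same equation. We write $x(t)\in\mathbb R^N$ for one component and call it a *scalar solution*.

Throughout, **all cycles of the graph are assumed to lie in one strongly connected component**, called the core. This covers strongly connected graphs and the example of [3]. Since every spacecraft hears someone, a chain of links leads from each spacecraft to each member of the core. Hence $1$ is a simple eigenvalue of $\mathcal A$. Let $\pi$ be the corresponding left probability vector.

### Consensus of Spacecraft Formation

We say that *physical consensus* is reached if the attitudes $R(\sigma_i(t))$ converge to one common limit and all $\omega_i(t)$ and $u_i(t)$ tend to zero.

Initial histories lie in $C^1([-h,0],\mathbb R^{3N})$, where $h$ exceeds twice every delay considered. A property holds for *almost every history* if it holds outside the preimage of a Lebesgue null set under a continuous linear map onto a Euclidean space. Such a property is prevalent in the sense of [10].

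### Characteristic Roots

For positive constant delays, the *roots* are the zeros of $\det\Delta(s)$, where
$$\Delta(s)=(s^2+\gamma s+1)I-(1+\gamma s)\big[a_{ik}e^{-s\tau_{ik}}\big].$$
Zero is always a root. It is simple, because
$$\pi^T\Delta'(0)\mathbf 1=\bar\tau:=\sum_{i,k}\pi_ia_{ik}\tau_{ik}>0.$$
Let $\lambda\ge0$ be the largest real part of a root. A vector is *full* if none of its entries is zero. A vector of positive constant delays is called

- *stable* if all nonzero roots have negative real part;
- *regular* if it is stable, or if $\lambda>0$ and $\Delta(s)$ has a full null vector at some root with real part $\lambda$;
- *critical* if the roots with $\operatorname{Re}s\ge0$ are $0$ and one simple pair $\pm j\Omega$, $\Omega>0$, and $\Delta(j\Omega)$ has a full null vector.

Here $j=\sqrt{-1}$. The letter $C$ denotes positive constants that may change from line to line.

## Stability Analysis

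### Time Domain Approach

The first lemma translates MRP estimates into physical ones.

**Lemma 1.** *(a) Along (1), $|\omega|=4|\dot\sigma|/(1+|\sigma|^2)$ and $\big|\frac{d}{dt}|J\omega|\big|\le|u|$. For $|\sigma|\ge1$,*
$$\|R(\sigma)-I\|\le\frac4{|\sigma|},\qquad |u|\le C\left(\frac{|\ddot\sigma|}{|\sigma|^2}+\frac{|\dot\sigma|^2}{|\sigma|^3}\right).$$
*(b) Let $A_n=|\dot\sigma(t_n)|$ and $d_n=\max(1,|\sigma(t_n)|)$. If $|\ddot\sigma|\le CA_n$ on $[t_n,t_n+1]$ and $A_n^2/d_n^3\to\infty$, then $u$ is unbounded.*

*Proof.* (a) The first two statements follow from (1). The principal angle equals $2\pi-4\arctan(1/|\sigma|)$, which gives the third. The fourth follows from $\dot\omega=P^{-1}(\ddot\sigma-\dot P\omega)$ and $\|\dot P\|\le C|\sigma||\dot\sigma|$.

(b) Fix $M>2$ and put $t_n'=t_n+Md_n/A_n$. Since $d_n/A_n\to0$, we have $\dot\sigma=\dot\sigma(t_n)+o(A_n)$ on $[t_n,t_n']$. So $|\sigma(t_n')|\ge(M-2)d_n$ for large $n$, and
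$$|\omega(t_n)|\ge\frac{2A_n}{d_n^2},\qquad|\omega(t_n')|\le\frac{5A_n}{(M-2)^2d_n^2}.$$
If $M$ is large, $|J\omega|$ drops by at least $A_n/(Cd_n^2)$ in time $Md_n/A_n$. By (a), $|u|$ reaches $A_n^2/(Cd_n^3)$. ∎

We next recall the spectral decomposition of retarded equations [11, Chapter 7]. Fix positive constant delays $\tau^0$, and let $m$ be the number of roots with real part $\lambda$, counted with multiplicity. The real scalar solutions belonging to these roots are $He^{Bt}\xi$ with $\xi\in\mathbb R^m$, where all eigenvalues of $B$ have real part $\lambda$.

Let $X_t$ denote the segment of $(x,\dot x)$ on $[t-h,t]$, and let $\Phi\xi$ be the initial segment of $He^{Bt}\xi$. If a forcing $f$ is added to the right side of the constant-delay equation, then $X_t=\Phi p(t)+Y_t$, with $Y_t$ in a fixed complementary subspace, and
$$\dot p=Bp+\Psi f,\qquad \|Y_t\|\le e^{\beta_0(t-t_0)}\|Y_{t_0}\|+C\int_{t_0}^te^{\beta_0(t-t')}|f(t')|\,dt'.\tag{3}$$
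Here $\beta_0<\lambda$, and $He^{Bt}\Psi$ is the sum of the residues of $e^{st}\Delta(s)^{-1}$ at these $m$ roots. On the complement we use the equivalent norm $\sup_{t\ge0}e^{-\beta_0t}|\mathcal T(t)Y|_\infty$, where $\mathcal T$ is the solution semigroup.

The next lemma carries this decomposition over to varying delays. It adapts the idea of special solutions due to Ryabov and Driver [12].

**Lemma 2.** *There is $\beta<\lambda$ such that the following holds for all small $\varepsilon$ and all measurable delays $\tau_e(t)=\tau_e^0+\delta_e(t)$ with $|\delta_e|\le\varepsilon$. Let $x^\xi$ be the scalar solution with history $He^{Bt}\xi$.*

*(a) For $x^\xi$ we have $p(t)=Z(t)\xi$ with $Z(t)$ invertible, and*
$$x^\xi=Hp+O(\varepsilon|p|),\qquad\dot x^\xi=HBp+O(\varepsilon|p|),\qquad\ddot x^\xi=O(|p|).$$
*Moreover $\dot p=Bp+\Psi f$, where*
$$f_i=-\sum_ka_{ik}\delta_{ik}(t)\big[H(B+\gamma B^2)e^{-B\tau^0_{ik}}p\big]_k+O(\varepsilon^2|p|).\tag{4}$$
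*The error terms are linear in $p$, with bounds uniform in $t$ and in the delays.*

*(b) Every scalar solution equals $x^\xi+O(e^{\beta t})$, together with its first two derivatives. The vector $\xi$ is given by a continuous linear map from the histories onto $\mathbb R^m$.*

*Proof.* Put $z=x+\gamma\dot x$. The varying delays amount to the forcing
$$f_i(t)=-\sum_ka_{ik}\int_{t-\tau_{ik}(t)}^{t-\tau^0_{ik}}\dot z_k(t')\,dt'.\tag{5}$$
Expressing $\ddot x$ through (2) gives $|f(t)|\le C\varepsilon(|p(t)|+\|Y_t\|)$ for $t\ge h$. For $x^\xi$ this bound holds for all $t\ge0$, because its history solves the constant-delay equation.

(a) Let $\nu=(\lambda-\beta_0)/4$ and choose an inner product with $\langle Bp,p\rangle\ge(\lambda-\nu)|p|^2$. For $\xi\neq0$, the ratio $\varrho=\|Y_t\|/|p|$ starts at zero. By (3), its upper right derivative is at most $-3\nu\varrho+C\varepsilon(1+\varrho)^2$. Hence $\varrho\le C\varepsilon$ and $\frac d{dt}\log|p|\ge\lambda-2\nu$ for all $t$. This gives the invertibility of $Z$ and the first three estimates.

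On $[t-h,t]$, the pair $(x^\xi,\dot x^\xi)$ is therefore within $O(\varepsilon|p(t)|)$ of that of the smooth constant-delay solution $t'\mapsto He^{B(t'-t)}p(t)$. By (2), the same is true of $\ddot x^\xi$ on $[t-h/2,t]$. Substitution in (5) gives (4).

(b) For any solution and $t\ge h$, put $\xi(t)=Z(t)^{-1}p(t)$ and $E(t)=X_t-X_t^{\xi(t)}$. Then $E(t)$ lies in the complement.

Apply (3) to the solution $x-x^{\xi(t_0)}$ on a short interval $[t_0,t_0+d]$. At the end, its $p$-part has norm at most $C\varepsilon d\,\|E(t_0)\|$, and its $Y$-part has norm at most $(e^{\beta_0d}+C\varepsilon d)\|E(t_0)\|$. The $p$-part equals $Z(t_0+d)\big(\xi(t_0+d)-\xi(t_0)\big)$. By (a), subtracting the special solution with this $p$-part changes the $Y$-part by at most $C\varepsilon^2d\,\|E(t_0)\|$.

Letting $d\to0$ gives
$$D^+\|E\|\le(\beta_0+C\varepsilon)\|E\|,\qquad|Z\dot\xi|\le C\varepsilon\|E\|.$$
So $E=O(e^{\beta t})$ with $\beta=\lambda-3\nu$. For $t'\ge t$ we have $\|Z(t)Z(t')^{-1}\|\le e^{-(\lambda-2\nu)(t'-t)}$. Thus $\xi(t)$ has a limit $\xi$, and $Z(t)(\xi-\xi(t))=O(e^{\beta t})$. The bound on the second derivative follows from (2). All estimates are linear in the norm of the history, and the history of $x^\xi$ is mapped to $\xi$. ∎

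We can now prove consensus on both sides of the stability boundary. The escape estimate uses the Borel–Cantelli argument familiar from transient random walks [13].

**Theorem 1.** *Let $\tau^0$ be regular. There is $\varepsilon>0$ such that, for all measurable delays with $|\tau_e(t)-\tau^0_e|\le\varepsilon$, almost every history leads to physical consensus at an exponential rate. If $\tau^0$ is not stable, then $|\sigma_i(t)|\to\infty$ for every $i$ and the limiting attitude is $I$.*

*Proof.* If $\tau^0$ is stable, then $m=1$, $\beta<0$ and each $x^\xi$ is a constant multiple of $\mathbf 1$. Lemma 2(b) gives the claim for every history.

Let $\lambda>0$. Choose $\nu>0$ with $14\nu<\lambda$ and $\lambda-4\nu>\beta$. For small $\varepsilon$, the singular values of $Z(t)$ lie between $e^{(\lambda-\nu)t}/C$ and $Ce^{(\lambda+\nu)t}$. Lemma 2, applied to the three components, gives
$$\sigma_i(t)=\Xi\,\phi_i(t)+O(e^{\beta t}).$$
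Here $\phi_i^T\xi=x_i^\xi$, and the history determines $\Xi\in\mathbb R^{3\times m}$ through a continuous linear surjection. Because there is a full null vector, no row of $H$ is zero. So for small $\varepsilon$,
$$|\phi_i|\ge e^{(\lambda-\nu)t}/C,\qquad|\dot\phi_i|+|\ddot\phi_i|\le Ce^{(\lambda+\nu)t}.$$

Let $\Xi$ be uniformly distributed in a cube. The three entries of $\Xi\phi$ are independent, with densities at most $C/|\phi|$. Hence
$$\Pr(|\Xi\phi|\le d)\le C(d/|\phi|)^3.$$
Place $\lceil e^{5\nu n}\rceil$ equally spaced points in $[n,n+1)$. From each point to the next, $\Xi\phi_i$ moves by at most $C_1e^{(\lambda-4\nu)n}$. The probability that $|\Xi\phi_i|\le2C_1e^{(\lambda-4\nu)n}$ at one of these points is at most $Ce^{5\nu n}e^{-9\nu n}$, which is summable.

Therefore, for almost every $\Xi$, we have $|\sigma_i(t)|\ge e^{(\lambda-4\nu)t}/C$ for all $i$ and all large $t$. By Lemma 1(a), the quantities $R(\sigma_i)-I$, $\omega_i$ and $u_i$ are all $O(e^{-(\lambda-14\nu)t})$. ∎

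We turn to a critical vector $\tau^*$. There, jitter acts by parametric resonance, a mechanism studied for periodic coupling strengths in [14]. Scale the null vector $v$ of $\Delta(j\Omega)$ so that $\min_i|v_i|=1$. For each link $e=(i,k)$, let $b_e=\partial s/\partial\tau_e$ be the sensitivity of the root $s=j\Omega$, and put
$$\rho_e=\frac{\pi_ia_{ik}|v_k|\,\Omega\sqrt{1+\gamma^2\Omega^2}}{\bar\tau}.$$
With $\langle\cdot\rangle$ denoting the mean over $\theta\in[0,2\pi]$, define
$$W_l=\sum_e\Big\langle\big|\operatorname{Re}b_e+l\,|b_e|\cos\theta\big|\Big\rangle,\qquad V=\sum_e\Big\langle|\cos\theta|\max\big(\rho_e,\,2|\operatorname{Re}(b_ee^{j\theta})|\big)\Big\rangle.$$

**Theorem 2.** *Let $\tau^*$ be critical. Fix real numbers $\alpha_e$, put $\Lambda=\sum_e\alpha_e\operatorname{Re}b_e$, and consider the delays*
$$\tau_e(t)=\tau_e^*+\varepsilon\alpha_e+\varepsilon\eta_e(t),\qquad|\eta_e(t)|\le1.$$
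*For all sufficiently small $\varepsilon>0$, the following hold.*

*(a) If $\Lambda<-W_1$ or $\Lambda>\max(W_5,V)$, then for every measurable $\eta$, almost every history leads to physical consensus.*

*(b) If $-W_1<\Lambda<\max(W_5,V)$, there is a smooth $\eta$, with $|\dot\tau_e|=O(\varepsilon)$, for which almost every history gives some spacecraft an unbounded torque.*

Each $\sigma_i$ runs around a slowly changing ellipse. The threshold $W_5$ decides whether jitter can flatten this ellipse too quickly. The threshold $V$ decides whether jitter can shift it onto the origin.

*Proof.* **Step 1: reduced equations.** Let $s=j\Omega$, and let $y$ be the left null vector with $y^T\Delta'(s)v=1$. For $e=(i,k)$ put
$$Q_e=a_{ik}s(1+\gamma s)e^{-s\tau_e^*}v_k\ne0,\qquad q_e=Q_e/|Q_e|.$$
Differentiating $\Delta v=0$ gives $b_e=-y_iQ_e$. In particular, some $b_e$ is nonzero.

Use Lemma 2 with $\delta_e=\varepsilon(\alpha_e+\eta_e)$, $p=(c,\zeta)\in\mathbb R\times\mathbb C$ and $Hp=c\mathbf 1+\operatorname{Re}(v\zeta)$. The residues of $\Delta^{-1}$ at $0$ and $s$ are $\mathbf 1\pi^T/\bar\tau$ and $vy^T$. So $\dot c=\pi^Tf/\bar\tau$ and $\dot\zeta=s\zeta+2y^Tf$. By (4),
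$$\dot\zeta=j\Omega\zeta+\sum_e\delta_eb_e(\zeta+\bar q_e^{\,2}\bar\zeta)+O(\varepsilon^2|\zeta|),\qquad \dot c=-\sum_e\delta_e\rho_e\operatorname{Re}(q_e\zeta)+O(\varepsilon^2|\zeta|),\tag{6}$$
$$x_i=c+\operatorname{Re}\big((v_i+\chi_i)\zeta\big),\qquad\dot x_i=\operatorname{Re}\big((j\Omega v_i+O(\varepsilon))\zeta\big),\qquad\ddot x_i=O(|\zeta|),\tag{7}$$
where $\chi_i(t)=O(\varepsilon)$ is continuous. The errors do not involve $c$, because they are linear in $p$ and vanish on the exact solution $x\equiv\mathbf 1$.

Let $s_+\ge s_-$ be the singular values of the real $2\times2$ map $\zeta(0)\mapsto\zeta(t)$, and let $D=s_+s_-$ be its determinant. There is a unique complex $w(t)$ such that $c=\operatorname{Re}(w\zeta)$ on all solutions with $c(0)=0$. It satisfies $w(0)=0$ and, by (6),
$$\dot w=-j\Omega w-\sum_e\delta_e\big[\rho_e+2\operatorname{Re}(b_e\bar q_ew)\big]q_e+O\big(\varepsilon^2(1+|w|)\big).\tag{8}$$

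By Lemma 2(b) and (7), every solution of (2) has the form
$$\sigma_i=\mathbf c_0+\Xi\phi_i+o(1),\qquad\phi_i(t)^T\zeta(0)=\operatorname{Re}\big((v_i+w+\chi_i)\zeta(t)\big),\tag{9}$$
where $\mathbb C$ is identified with $\mathbb R^2$. The first two derivatives of the remainder also tend to zero. The matrix $\Xi\in\mathbb R^{3\times2}$ has rank two for almost every history.

**Step 2: averaging.** Divide time into periods of length $\Theta=2\pi/\Omega$. For a nonzero solution put $A=|\zeta|$ and $\theta_e=\arg(q_e\zeta)$. Within a period, $\theta_e$ is a uniform rotation up to $O(\varepsilon)$. Regard $\eta_e$ as a function of that uniform phase $\theta$, and put
$$g_0=\sum_e\langle\eta_e\rangle\operatorname{Re}b_e,\qquad g_1=\sum_e\big\langle\eta_e\operatorname{Re}(b_ee^{-2j\theta})\big\rangle.$$
Then $|\pm g_0+lg_1|\le W_l$. By (6), the increments over the period are, up to $O(\varepsilon^2)$,
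$$\begin{aligned}\log A&:\ \varepsilon\Theta(\Lambda+g_0+g_1), &\log D&:\ 2\varepsilon\Theta(\Lambda+g_0),\\ \log(A^2/D)&:\ 2\varepsilon\Theta g_1, &\log(A^5/D^3)&:\ \varepsilon\Theta(-\Lambda-g_0+5g_1).\end{aligned}\tag{10}$$

Next, suppose that a period starts at $t_0$ with $w=re^{j\varphi}$ and $r\le2$. If $r=0$, choose $\varphi$ arbitrarily. Put
$$\psi_e=\varphi-\Omega(t-t_0)-\arg q_e,\qquad\Gamma_e(r,\psi)=-\cos\psi\,\big[\rho_e+2r\operatorname{Re}(b_ee^{j\psi})\big].$$
By (8), the component of $w$ along $e^{j\varphi}$ changes over the period by
$$\varepsilon\Theta\Big(-\Lambda r+\sum_e\langle\eta_e\Gamma_e(r,\psi_e)\rangle\Big)+O(\varepsilon^2).\tag{11}$$
This is a lower bound for the change of $|w|$. It equals that change up to $O(\varepsilon^2)$ when $r\ge\frac12$. Pairing $\psi$ with $\psi+\pi$ gives
$$V(r):=\sum_e\langle|\Gamma_e(r,\cdot)|\rangle=\sum_e\Big\langle|\cos\theta|\max\big(\rho_e,2r|\operatorname{Re}(b_ee^{j\theta})|\big)\Big\rangle.$$
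Thus $V(1)=V$, $V(0)>0$, and $V(r)\ge rV$ on $[0,1]$.

**Step 3: proof of (a).** If $\Lambda<-W_1$, then $\zeta$ decays exponentially by (10), and $c$ converges by (6). Physical consensus follows for every history.

Let $\Lambda>\max(W_5,V)$. By (10), $A^5/D^3\to0$ uniformly over $|\zeta(0)|=1$. That is, $s_+^2/s_-^3\to0$, and in particular $s_-\to\infty$.

Choose $r_1\in(\frac12,1)$ with $V(r)<\Lambda r$ on $[r_1,1]$. By (11), $|w|$ decreases over any period that starts in this range. Hence $|w|\le r_1+O(\varepsilon)$ at all times, and $|v_i+w+\chi_i|$ is bounded away from zero.

If $\Xi$ has rank two, (7) and (9) now give $|\sigma_i|\ge s_-/C$ and $|\dot\sigma_i|+|\ddot\sigma_i|\le Cs_+$ for large $t$. By Lemma 1(a), the quantities $R(\sigma_i)-I$, $\omega_i$ and $u_i$ are all $O(s_+^2/s_-^3)$.

**Step 4: proof of (b) for $-W_1<\Lambda<W_5$.** We first find smooth $\pi$-periodic profiles $\eta_e=F_e(\theta)$, with $|F_e|\le1$, such that
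$$-g_1<\Lambda+g_0<5g_1.\tag{12}$$
The values of $\Lambda$ for which such profiles exist form an interval, since $g_0$ and $g_1$ are linear in $F$. Consider
$$F_e=\tanh\Big(M\big(\pm\operatorname{Re}b_e+l\operatorname{Re}(b_ee^{-2j\theta})\big)\Big).$$
This is an increasing function of the zero-mean quantity $\operatorname{Re}(b_ee^{-2j\theta})$, so $g_1>0$. Also $\pm g_0+lg_1\to W_l$ as $M\to\infty$. The choices $(+,\,l=1)$ and $(-,\,l=5)$ show that the interval contains $(-W_1,W_5)$.

Let $x$ be the special solution with $c(0)=0$ and $\zeta(0)=1$. On the period starting at $t_0$, set
$$\eta_e(t)=F_e\big(\theta_e(t_0)+\Omega(t-t_0)\big).$$
This defines one signal, independent of the history later applied to (2). By (10) and (12), each of $A$, $A^2/D$ and $A^5/D^3$ grows by a factor of at least $e^{\varepsilon/C}$ per period.

Since $F_e$ is $\pi$-periodic, the leading term of $\dot c$ in (6) has zero mean. So $c$ changes by $O(\varepsilon^2A)$ over a full period and by $O(\varepsilon A)$ within it. Summing the geometric series gives $c=O(\varepsilon A)$. By (7), $x_i$ therefore has zeros $t_n\to\infty$, at which $|\dot x_i|\ge A/C$.

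Now fix $\varepsilon$, and let $\tilde\zeta$ be the solution with $\tilde\zeta(0)=j$. Then $\tilde\zeta/\zeta=\mu+jD/A^2$ with $\mu$ real. The equation for $\zeta$ is real-linear with bounded coefficients, so $|\dot\mu|\le CD/A^2$. Since $D/A^2$ decays geometrically, $\mu$ has a limit $\mu_\infty$ with $\mu-\mu_\infty=O(D/A^2)$. Therefore
$$\tilde\zeta-\mu_\infty\zeta=O(D/A)=O\big(A^{2/3}(D^3/A^5)^{1/3}\big).$$
The last factor decays exponentially. By (6) and dominated convergence, the $c$-coordinate of this solution is also $o(A^{2/3})$.

This solution, the constant solution and $x$ span the special solutions. Thus every solution of (2) satisfies
$$\sigma_i=\boldsymbol\xi\,x_i+o(A^{2/3}),$$
together with two derivatives. The vector $\boldsymbol\xi\in\mathbb R^3$ is nonzero for almost every history. Lemma 1(b), applied at the times $t_n$, shows that $u_i$ is unbounded.

**Step 5: proof of (b) for $W_5\le\Lambda<V$.** We have
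$$W_l=\sum_e\big\langle\max(|\operatorname{Re}b_e|,\ l|b_e||\cos\theta|)\big\rangle,$$
so $W_5>W_1>0$. By (10), $s_-$ then grows exponentially for every $\eta$. Fix $i$ with $|v_i|=1$. We steer $w$ so that $v_i+w+\chi_i$ vanishes at arbitrarily late times.

On each period use $\eta_e=\kappa\tanh(M\Gamma_e(r,\psi_e))$ with $\kappa\in[0,1]$. The bracket in (11) becomes $\kappa V_M(r)-\Lambda r$, where $V_M(r)\to V(r)$ uniformly as $M\to\infty$. Fix $M$ so that $V_M(r)>\Lambda r$ on $[0,1]$. Use $\kappa=1$ while $r\le1$ and $\kappa=0$ while $r>1$. From any $r\le2$, this leads to the start $t_0$ of a period with $|r-1|\le C\varepsilon$.

From $t_0$, apply the same signal for $L$ periods, with $r$ set to $1$, the phases $\psi_e$ continued uniformly, and $\kappa$ constant. In the last two of these periods,
$$w(t)=w(t_0)e^{-j\Omega(t-t_0)}+O(L\varepsilon),\qquad|w(t)|=1+L\varepsilon\Theta\big(\kappa V_M(1)-\Lambda\big)+O(\varepsilon+L^2\varepsilon^2).$$
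These two periods contain an interval $|t-t_1|\le\Theta/4$ such that $w(t_0)e^{-j\Omega(t_1-t_0)}$ points along $-v_i$.

On the rectangle $0\le\kappa\le1$, $|t-t_1|\le\Theta/4$, consider $-(w+\chi_i)/v_i$. It is continuous, since solutions depend continuously on the delays. Take $L$ large and then $\varepsilon$ small. Its modulus is then below $1$ for $\kappa=0$ and above $1$ for $\kappa=1$. Its argument is close to $-\Omega(t-t_1)$, and so has opposite signs on the other two sides. By the Poincaré–Miranda theorem, it equals $1$ at some point of the rectangle. Use that value of $\kappa$. At the end $r\le2$, so the construction can be repeated.

We obtain times $t_n\to\infty$ with $\phi_i(t_n)=0$. If $\Xi$ has rank two, (7) and (9) give $\sigma_i(t_n)=O(1)$ and $|\dot\sigma_i(t_n)|\ge s_-(t_n)/C$ for large $n$. So $|\omega_i(t_n)|$ grows exponentially in $t_n$. By Lemma 1(a), this is impossible with a bounded torque.

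**Step 6: smoothness.** Carry out Steps 4 and 5 with the signals multiplied by a fixed smooth $\Theta/2$-periodic cutoff. Choose it to vanish near multiples of $\Theta/2$ and to equal $1$ outside a small fraction of the period. The averages change arbitrarily little, so the strict inequalities persist. The half-period symmetry used in Step 4 is also preserved. The resulting $\eta$ is smooth, with derivative bounded independently of $\varepsilon$. ∎

### Frequency Domain Approach

It remains to show that the hypothesis of Theorem 1 almost always holds. For $\operatorname{Re}s\ge0$, the function
$$G(s)=\frac{1+\gamma s}{s^2+\gamma s+1}$$
has no zeros or poles. There $\Delta(s)$ has the same kernel as $I-K(s)$, where $K(s)=G(s)[a_{ik}e^{-s\tau_{ik}}]$. The main task is to exclude unstable modes in which some spacecraft takes no part.

**Lemma 3.** *For almost every vector of positive constant delays, every nonzero null vector of $\Delta(s)$ with $\operatorname{Re}s>0$ is full.*

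*Proof.* Call a nonempty set $S$ of spacecraft *singular at $s$* if $\det(I-K_S(s))=0$, where $K_S$ is the principal submatrix. This determinant is analytic near the closed right half-plane and tends to $1$ at infinity there. So $S$ is singular at only finitely many such $s$, and these depend only on the delays inside $S$. Note also that the support of a nonzero left or right null vector of $I-K_S$ is singular.

The exceptional sets below are projections of locally closed sets. They are therefore measurable, and Fubini's theorem applies.

First suppose that two different minimal singular sets $S$ and $S'$ occur at the same $s$. By minimality, all nonzero left and right null vectors of $I-K_{S'}$ are full. Its kernel is thus one-dimensional, and its adjugate has no zero entry. Pick $i\in S'\setminus S$. Row $i$ of the null vector equation shows that there is a link $(i,k)$ with $k\in S'$. Then $\det(I-K_{S'})$ is an affine function of $e^{-s\tau_{ik}}$ with nonzero slope.

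Fix all delays except $\tau_{ik}$. The set $S$ confines $s$ to a finite set, and each such $s$ allows only countably many values of $\tau_{ik}$. There are finitely many choices of $S$, $S'$, $i$ and $k$. So for almost all delays, each $s$ has at most one minimal singular set. That set lies in the support of every nonzero null vector of every $I-K_S(s)$. Hence all these kernels have dimension at most one.

Now suppose that $I-K(s)$ has a nonzero null vector $v$ whose support $S$ omits some spacecraft. Since $K_S$ is not nilpotent, $S$ contains a cycle and so meets the core. Hence there is a link $(i,k)$ with $i\notin S$ and $k\in S$. Row $i$ reads
$$\sum_{l\in S}a_{il}e^{-s\tau_{il}}v_l=0.$$
The delays inside $S$ leave finitely many choices for $s$ and for the direction of $v$. Since $v_k\neq0$, this equation holds for only countably many $\tau_{ik}$ when the other delays are fixed. These delay vectors also form a null set. ∎

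**Theorem 3.** *For every $\gamma>0$ and every graph satisfying the standing assumption, almost every vector of positive constant delays is regular. For such delays, and under sufficiently small measurable jitter about them, almost every history leads to physical consensus.*

*Proof.* By Lemma 3 and Theorem 1, it suffices to show that nonzero imaginary roots occur only on a null set of delays. If $j\Omega$ is a root, then
$$\det\big(I-K(j\Omega)\otimes K(-j\Omega)\big)=0.$$
The left side is real-analytic in $\Omega$ and tends to $1$ as $|\Omega|\to\infty$, so it has finitely many zeros. It is unchanged when the same number $d$ is added to every delay.

For each nonzero $\Omega$ among these zeros, the shifted delays have the root $j\Omega$ only if $e^{j\Omega d}$ is an eigenvalue of the unshifted $K(j\Omega)$. This holds for countably many $d$. Fubini's theorem completes the proof. ∎

For rings, the exceptional set can be written down.

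**Theorem 4.** *Suppose that each spacecraft hears exactly one neighbour, so that the core is a ring. Let the ring have $n$ links, let all delays be positive constants, and let $T$ be their sum around the ring. Put*
$$\vartheta=2\arctan\frac1{\sqrt2\,\gamma},\qquad T^*=\frac{2\pi-n\vartheta}{\sqrt2}.$$
*The delays are stable if $T<T^*$, critical with $\Omega=\sqrt2$ if $T=T^*$, and regular but not stable if $T>T^*$. Physical consensus holds for almost every history if and only if $T\neq T^*$.*

*Proof.* In the closed right half-plane, the roots solve $G(s)^ne^{-sT}=1$. Nonzero null vectors satisfy $v_i=G(s)e^{-s\tau_{ik}}v_k$ on every link, so they are full.

We have $|G(j\Omega)|>1$ for $0<\Omega<\sqrt2$ and $|G(j\Omega)|<1$ for $\Omega>\sqrt2$. The phase lag of $G$ lies in $(0,\pi)$ and has cotangent $(1+(\gamma^2-1)\Omega^2)/(\gamma\Omega^3)$. On $(0,\sqrt2]$ the lag therefore increases from $0$ to $\vartheta$, with positive derivative.

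Near zero, $1-G^ne^{-sT}\sim sT$, so a small indentation of the Nyquist contour there produces no crossing of $[1,\infty)$. If $n\vartheta+\sqrt2\,T\notin2\pi\mathbb Z$, there are no nonzero imaginary roots, and the argument principle gives
$$2\,\#\{l\ge1:\ 2\pi l<n\vartheta+\sqrt2\,T\}$$
roots with $\operatorname{Re}s>0$. In the remaining cases, the nonzero imaginary roots are $\pm j\sqrt2$. They are simple because the total lag has positive derivative. Comparing with nearby $T$ shows that the same count holds.

This proves the classification. Theorem 1 covers $T\ne T^*$. At $T=T^*$, Lemma 2(b) shows that almost every solution approaches a nonconstant periodic motion, so $\omega_i\not\to0$. ∎

## Example

The formation in [3] is a ring of three spacecraft with one follower. The numbers below are evaluations of the formulas above, not simulation results.

For $\gamma=5$, Theorem 4 gives $T^*\approx3.847$ s. Equal ring delays of $T^*/3\approx1.28$ s produce an undamped oscillation, with the three spacecraft a third of a period apart. The bound of $9.6346$ s per link reported in [3] is therefore not sufficient for consensus. For every other positive total delay, however, almost every history leads to physical consensus.

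At $T=T^*$, each ring link has
$$b_e=\frac{j\sqrt2}{n\,G'(j\sqrt2)/G(j\sqrt2)-T^*},\qquad\frac{G'(j\sqrt2)}{G(j\sqrt2)}=-\frac{2(\gamma-j\sqrt2)}{1+2\gamma^2},\qquad\rho_e=\frac{\sqrt{2+4\gamma^2}}{T^*}.$$
Both $b_e$ and $\rho_e$ vanish on links outside the ring. The table includes a second ring to show that either threshold can set the upper edge.

| Ring | $T^*$ | $\operatorname{Re}b_e$ | $\lvert b_e\rvert$ | $W_1$ | $W_5$ | $V$ |
|---|---|---|---|---|---|---|
| $n=3,\ \gamma=5$ | 3.847 | 0.01195 | 0.319 | 0.609 | 3.04 | 5.01 |
| $n=2,\ \gamma=1$ | 2.702 | 0.134 | 0.318 | 0.441 | 2.03 | 1.15 |

For the first row, jitter of amplitude $\varepsilon$ on each link can make the torques unbounded when
$$-51\,\varepsilon<T-T^*<420\,\varepsilon,$$
to first order in $\varepsilon$ and with rounded coefficients.

For $\gamma=0.1$, which [3] presents as a failure, we have $T^*<0$. Every choice of positive constant delays then gives physical consensus for almost every history.

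The qualifier "almost every" cannot be dropped. Suppose that the delays are constant, the dominant roots are one simple unstable pair with a full null vector, and the history is a motion about a single fixed axis that excites this pair. Then each $\sigma_i$ keeps crossing zero at exponentially growing speed. The initial attitudes and rates listed in [3] all lie along the single axis $(1,1,1)$. By continuous dependence, histories close to such a fixed-axis motion have arbitrarily large peak torques, even when they eventually synchronize.

## Summary and Conclusions

The delayed MRP consensus law was studied in terms of attitudes, angular velocities and torques. On graphs whose cycles lie in one strongly connected component, almost all constant delays give physical consensus from almost every history, and sufficiently small jitter does not change this. Near a critical delay vector, jitter can make the torques unbounded in a window whose edges were found to first order.

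The results concern the ideal closed loop (2). They give no bound on the transient torque. They do not cover saturation, shadow-set switching, large delay variations, or the two endpoints of the window in Theorem 2.

## References

1. H. Schaub, M. R. Akella and J. L. Junkins, "Adaptive control of nonlinear attitude motions realizing linear closed loop dynamics," *J. Guidance, Control, and Dynamics* 24 (2001).
2. W. Ren and E. Atkins, "Distributed multi-vehicle coordinated control via local information exchange," *Int. J. Robust and Nonlinear Control* 17 (2007).
3. S. Nair and K. Subbarao, "Attitude control of spacecraft formations subject to distributed communication delays," arXiv:1707.01185.
4. U. Münz, A. Papachristodoulou and F. Allgöwer, "Delay robustness in consensus problems," *Automatica* 46 (2010).
5. R. Cepeda-Gomez and N. Olgac, "A consensus protocol under directed communications with two time delays and delay scheduling," arXiv:1407.1027.
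6. G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913.
7. A. Abdessameud, A. Tayebi and I. G. Polushin, "Attitude synchronization of multiple rigid bodies with communication delays," *IEEE Trans. Automatic Control* 57 (2012).
8. E. Samiei and E. A. Butcher, "Chatter avoidance in delayed feedback attitude control with MRP shadow set switching," arXiv:1510.01713.
9. H. Schaub and J. L. Junkins, *Analytical Mechanics of Space Systems*, AIAA, 2003.
10. B. R. Hunt, T. Sauer and J. A. Yorke, "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces," *Bull. Amer. Math. Soc.* 27 (1992).
11. J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.
12. R. D. Driver, "Linear differential systems with small delays," *J. Differential Equations* 21 (1976).
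13. A. Dvoretzky and P. Erdős, "Some problems on random walk in space," *Proc. Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.
14. F. Baumann, I. M. Sokolov and M. Tyloo, "Periodic coupling inhibits second-order consensus on networks," arXiv:2008.08163.
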